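# The Value of a Structured Measurement: Minimax Regret for Every Operator-Valued Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of Bayesian optimization (BO), an experiment returns a trajectory or a field, and the objective is a time-varying linear functional of this output. Measuring more of the output should lower the regret, but existing bounds do not say when or by how much. We determine the minimax regret, up to logarithmic factors, for every bounded operator-valued kernel, every linear measurement operator and every family of linear objectives. In our setting, each round announces an objective, a known cost and a set of feasible inputs. The minimax regret is $\sqrt{T\Lambda_T}$, where $\Lambda_T$ is an explicit supremum of sums of posterior variances. The kernel need not be separable, trace-class or compact, and the information gain may be infinite. As an application, we obtain the exact trade-off between regret and the number of sensors for Matérn kernels, including the smoothness threshold beyond which structured measurements improve the regret exponent.

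## 1 Introduction

Bayesian optimization usually models a scalar objective and observes nothing else [2]. Yet the objective is often computed from a richer output. A heating bill, for instance, integrates a price against a power trajectory, and one recorded trajectory can be re-evaluated under any future price. Wang and Jones [1] recently formalized this situation. An unknown operator $f$ lies in a vector-valued reproducing kernel Hilbert space (RKHS), and a query $x$ returns a noisy measurement $Mf(x)$. Their experiments show large gains over scalar feedback when the objective changes.

The available theory does not explain these gains. The regret bound of [1] contains the information gain of the entire measurement, which increases as more is measured. It is infinite for the identity output kernel on a function space, the model discretized in their experiments. There is also no lower bound, so two measurement operators cannot be ranked.

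This paper answers the underlying question: given a kernel, a measurement operator and a family of objectives, what is the smallest achievable regret?

**Contributions.**

1. **Minimax regret for every measurement operator.** We define a complexity $\Lambda_T$ and prove that the minimax regret with at most $N\ge 2T$ feasible inputs per round satisfies
$$
c\,\frac{\sqrt{T\Lambda_T}}{\log^{7/2}T}\;\le\;\mathcal R^*_{T,N}\;\le\;C\log^2T\,\sqrt{T\Lambda_T\log N}.
$$
The constants are universal. Continuous domains follow by discretization.

2. **An analysis without information gain.** The upper bound combines a fixed-point design with an estimator that uses all regularization levels at once. The lower bound converts any low-regret policy into a uniformly accurate estimator.

3. **Sharp rates for concrete measurements.** Consider a Matérn-$\nu$ input kernel in dimension $d$ and output eigenvalues $j^{-\beta}$. With the best $r$ sensors in addition to the objective value, the minimax regret is
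$$
\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+\min\Big\{T^{\frac{3+\beta}{4+2\beta}},\;T^{3/4}(r+1)^{-\beta/4}\Big\}\Big).
$$
We also solve a non-separable example in which a trajectory is observed up to a chosen time.

### 1.1 Related work

**BO with scalar feedback.** Regret $\widetilde O(\sqrt{T\gamma_T})$ is achievable, where $\gamma_T$ is the maximum information gain [5, 6]. For a fixed objective, matching lower bounds are known for Matérn kernels [7] and, by Ma and Scarlett [8], for all non-constant continuous kernels on compact domains. Changing objectives can be treated as contexts [4]. For a Hilbert ball with a bounded number of actions, the worst case over all features is of order $T^{3/4}$ [10, 11].

**BO with structured feedback.** The bounds in [1, 3] depend on the information gain of the whole measurement. Our setting is a kernelized, contextual form of linear partial monitoring. Kirschner, Lattimore and Krause [12] classify finite games, and their kernel bounds again use information gain. The upper and lower bounds given by the decision-estimation coefficient [13] differ by an estimation complexity, which can be polynomial in $T$ or infinite here. To our knowledge, no matching bounds were known for general kernels and measurement operators.

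**Techniques.** The ordered blocks in our complexity are inspired by the graph quantity of Wen, Han and Zhou [14]. Dividing the norm budget among contexts goes back to Abe and Long [10]. Our algorithm uses independent layers [15, 5], inverse-gap weights [10, 16], and Catoni's estimator [17] with a randomized design, as in [6]. For a single block, our hard functions are analogous to those of [8]. We also use the Gumbel-max identity [18] and softmax descent in the style of [19].

## 2 Problem formulation

**Problem formulation.** Let $\mathcal Y$ and $\mathcal M$ be real separable Hilbert spaces. The unknown operator $f:\mathcal X\to\mathcal Y$ belongs to the RKHS $\mathcal H$ of an operator-valued kernel $K$. We write $f(x)=\Phi(x)^*f$ and $K(x,s)=\Phi(x)^*\Phi(s)$.

A *task* is a pair $a=(\xi,M)$ with $\xi\in\mathcal Y$ and $M\in\mathcal L(\mathcal Y,\mathcal M)$. A family $\mathcal A$ of tasks is known. Round $t$ announces a task $a_t=(\xi_t,M_t)\in\mathcal A$, a nonempty feasible set $\mathcal X_t\subseteq\mathcal X$ and a bounded cost $c_t:\mathcal X_t\to\mathbb R$. The learner chooses $x_t\in\mathcal X_t$. The objective and the observation are
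$$
F_t(x)=\langle\xi_t,f(x)\rangle-c_t(x),\qquad y_t=M_tf(x_t)+\delta_t .
$$
For a task $a=(\xi,M)$, define
$$
\phi_a(x)=\Phi(x)\xi,\qquad O_a(x)=M\Phi(x)^*,\qquad A_a(x)=O_a(x)^*O_a(x).
$$

**Practical implication.** The time-varying linear problem of [1] has a fixed $M$, objectives $\xi_t=M^*m_t$, no costs and $\mathcal X_t=\mathcal X$. Scalar feedback corresponds to $M_t=\xi_t^*$. A cost represents a known part of the objective, such as control effort or a nominal model. A feasible set represents the operating limits of that round.

**Assumption 1 (Observation model).** The announcements may depend on $f$, but they are fixed before the interaction and revealed one at a time. The $\delta_t$ are independent and centered, with $\mathbb E\langle v,\delta_t\rangle^2\le\|v\|^2$ for all $v\in\mathcal M$.

**Assumption 2 (Regularity).** We have $\|f\|_{\mathcal H}\le1$. For all $a$ and $x$, $\|\phi_a(x)\|\le1$ and $\|O_a(x)\|_{\rm op}\le1$.

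**Performance metric.** The regret is $\mathcal R_T=\sum_{t\le T}\big(\sup_{\mathcal X_t}F_t-F_t(x_t)\big)$. Let $\mathcal R^*_{T,N}$ be the infimum over policies of the supremum of $\mathbb E\mathcal R_T$ over instances satisfying both assumptions and $|\mathcal X_t|\le N$. Throughout, $T,N\ge2$, and $\widetilde O,\widetilde\Theta$ hide powers of $\log T$.

**Remark 1 (Continuous domains).** Suppose that for each task, $\mathcal X$ splits into $N$ cells on which $\phi_a$ has diameter at most $1/T$. In each cell, keep one feasible input whose cost is within $1/T$ of the infimum. This shows that $\mathcal R^*_{T,\infty}\le\mathcal R^*_{T,N}+2$. For uniformly Hölder features on $[0,1]^d$, we can take $N=T^{O(1)}$.

## 3 Error bound for structured measurements

**Measurement complexity.** Write $\|h\|_W^2=\langle h,Wh\rangle$. A *comparison* is a triple $z=(a,x,x')\in\mathcal A\times\mathcal X\times\mathcal X$, with
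$$
\psi_z=\phi_a(x)-\phi_a(x'),\qquad A_z=\tfrac12\big(A_a(x)+A_a(x')\big)\preceq I .
$$

**Definition 1.** A *$k$-schedule* is a sequence of at most $k$ blocks $Z_1,Z_2,\dots$. Each block is a list of comparisons with a common task, repetitions allowed. There are at most $T$ comparisons in total. The *value* of the schedule is
$$
\sum_i\sum_{z\in Z_i}\|\psi_z\|^2_{W_i^{-1}},\qquad W_i=kI+\sum_{j\le i}\sum_{z\in Z_j}A_z .
$$
The *measurement complexity* $\Lambda=\Lambda_T$ is the supremum of the value over all integers $k\ge1$ and all $k$-schedules.

Each summand is the Gaussian process posterior variance of $\langle\xi,f(x)-f(x')\rangle$. The prior kernel is $K/k$, and all inputs in blocks $1,\dots,i$ are measured in white noise of variance $2$. This differs from the usual sum of posterior variances in three ways:

- Only differences of the objective are counted.
- Each variance is evaluated at the end of its own block.
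- The prior is divided by $k$, because the blocks share one norm budget.

In particular, enlarging the operators $A_a(x)$ can only decrease $\Lambda$.

Clearly $\Lambda\le4T$. A schedule with one comparison shows that
$$
\|\psi_z\|\le\kappa:=\sqrt{2\Lambda}\quad\text{for every }z. \tag{1}
$$
If $\Lambda=0$, minimizing the cost is optimal, so we assume $\Lambda>0$.

**Estimation problem.** Our algorithm uses the following subroutine. In each of at most $T$ rounds, it receives a set $Z_t$ of at most $N$ comparisons with a common task, and weights $w_t:Z_t\to(0,1]$. It estimates every $\langle\psi_z,f\rangle$ from earlier data. It may then take one measurement.

**Design.** Let $\mathcal D=\{1,2,4,\dots\}\cap[1,T]$, $J=|\mathcal D|$ and $Q=4J\Lambda$. Sums over $k$ run over $\mathcal D$. The subroutine maintains an operator $V_t$, with $V_1=0$. For a distribution $p$ on $Z_t$ and $\tau\in\mathcal D$, set
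$$
A_t(p)=\sum_zp(z)w_t(z)A_z,\qquad
\sigma^2_{t,\tau}(z,p)=\sum_{k\le\tau}\|\psi_z\|^2_{(kI+V_t+\frac\tau kA_t(p))^{-1}} .
$$
By Kakutani's theorem, some $p_{t,\tau}$ is supported on the maximizers of $z\mapsto w_t(z)\sigma^2_{t,\tau}(z,p_{t,\tau})$. Fix a measurable choice, and let $s_{t,\tau}$ be the maximum.

Let $\tau_t$ be the largest $\tau\in\mathcal D$ with $\tau s_{t,\tau}\le Q$. It exists by Lemma 2 below. Put $\tau_t'=2\tau_t$ if $2\tau_t\le T$, and $\tau_t'=\tau_t$ otherwise. Define
$$
\bar p_t=\tfrac12(p_{t,\tau_t}+p_{t,\tau_t'}),\qquad V_{t+1}=V_t+2A_t(\bar p_t).
$$
The subroutine draws $z\sim\bar p_t$. With probability $w_t(z)$, it queries a uniformly chosen input $x_t$ of $z$ and stores $Y_t=2O_{a_t}(x_t)^*y_t$. Otherwise it makes no query and stores $Y_t=0$.

**Estimator.** For $z\in Z_t$, abbreviate $V=V_t$, $\tau=\tau_t$, $A=A_t(p_{t,\tau})$ and $\sigma=\sigma_{t,\tau}(z,p_{t,\tau})$. Define
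$$
v_k=\Big(kI+V+\frac\tau kA\Big)^{-1}\psi_z,\qquad h=v_\tau+\sum_{k<\tau}k(2kI+V)^{-1}v_k, \tag{2}
$$
$$
\hat d_t(z)=\frac1\alpha\sum_{u<t}\chi\big(\alpha\langle h,Y_u\rangle\big),\qquad \alpha=\frac1\sigma\sqrt{\frac{\log 2N}{8}} .
$$
Here $\chi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$ is Catoni's function. If $\psi_z=0$, set $\hat d_t(z)=0$.

**Theorem 1.** *Let Assumptions 1–2 hold. There is a universal constant $C$ such that, for every fixed sequence $(Z_t,w_t)$,*
$$
\sum_t\mathbb E\max_{z\in Z_t}w_t(z)\big(\hat d_t(z)-\langle\psi_z,f\rangle\big)^2\le CJ^2\Lambda_T\log 2N .
$$

The proof is in Appendix A. The design pretends that the current task can be measured $\tau/k$ times, although it may never recur. The combination (2) replaces the missing data by ridge predictions, at a regularization level where their total error is affordable.

### 3.1 Special cases

**No measurement ($M=0$).** Here $\Lambda_T=T\sup_z\|\psi_z\|^2$, which corresponds to linear regret.

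**Scalar measurements ($M=\xi^*$).** Inequality (12) below bounds $\Lambda_T$ by a constant times the information gain of the augmented kernel $\langle\xi,K(x,s)\xi'\rangle$. The complexity can be much smaller than this bound.

## 4 Algorithm and regret analysis

The algorithm passes each round through $J$ independent copies of the subroutine, called layers. Each layer refines the estimates of the previous one, and rarely queries an input that looks poor.

**Algorithm 1 (Layered vector-valued BO).** Set $\epsilon=J\sqrt{\Lambda\log(2N)/T}$ and $\rho_\ell=\epsilon+2^{-\ell}\kappa$. In round $t$:

1. Set $\hat F^0=-c_t$.
2. For $\ell=1,\dots,J$:
   - Let $\hat x$ maximize $\hat F^{\ell-1}$, and put $\hat\Delta^{\ell-1}=\max\hat F^{\ell-1}-\hat F^{\ell-1}$.
   - Give layer $\ell$ the comparisons $z_x=(a_t,x,\hat x)$, $x\in\mathcal X_t$, with weights $\epsilon/(\rho_\ell+\hat\Delta^{\ell-1}(x))$.
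   - From its estimates, set $\hat F^\ell(x)=\hat d(z_x)-c_t(x)$.
   - If layer $\ell$ makes a query, end the round. Later layers do not see this round.
3. If no layer made a query, query a maximizer of $\hat F^J$ and discard the observation.

### 4.1 Regret analysis

**Theorem 2 (Minimax regret).** *There are universal constants $c,C>0$ such that, for every kernel and task family satisfying Assumption 2 and every $N\ge2T$,*
$$
c\,\frac{\sqrt{T\Lambda_T}}{\log^{7/2}T}\le\mathcal R^*_{T,N}\le C\log^2T\,\sqrt{T\Lambda_T\log N}.
$$
*Algorithm 1 attains the upper bound for every $N\ge2$. The lower bound holds with Gaussian noise.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. The algorithm may be run with any upper bound on $\Lambda_T$, which then replaces $\Lambda_T$ in its guarantee.

Theorem 2 reduces the comparison of measurement operators to a deterministic calculation. We carry it out in three cases, with proofs in Appendix D.

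**Separable kernel.** Let $K=G\otimes B$, where $G(x,x)\le1$ and $B$ is bounded and positive. Write $\gamma_n=\sup_{X_n}\log\det(I+G_{X_nX_n})$.

**Theorem 3 (Fixed measurement).** *If $\|MBM^*\|_{\rm op}\le1$ and $\mathcal A=\{(M^*m,M):\|m\|\le1\}$, then $\Lambda_T\le4\gamma_{2T}$.*

For polynomial $N$, arbitrary changes of objective therefore cost $\widetilde O(\sqrt{T\gamma_T})$, the rate for one scalar function. In comparison, [1] obtains $O(\gamma_T\sqrt T)$ when $MBM^*$ has finite rank, with a constant that depends on its spectrum.

**Finitely many sensors.** Let $G$ be the Matérn-$\nu$ kernel on $[0,1]^d$ with $G(x,x)=1$. Let $\mathcal Y=\ell^2$ and $B=\operatorname{diag}(j^{-\beta})$, with $\beta\ge0$. The learner observes the objective value and $r\ge0$ fixed sensors $S:\mathcal Y\to\mathbb R^r$, where $\|S\|_{\rm op}\le1$. The tasks are
$$
\|\xi\|\le1,\qquad My=2^{-1/2}\big(\langle\xi,y\rangle,\,Sy\big).
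$$

**Theorem 4 (Sensors versus regret).** *With constants independent of $r$ and $T$,*
$$
\inf_S\mathcal R^*_{T,\infty}=\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+\min\Big\{T^{\frac{3+\beta}{4+2\beta}},\;T^{3/4}(r+1)^{-\beta/4}\Big\}\Big).
$$
*Measuring the first $r$ coordinates attains this rate. The lower bound holds even with $c_t=0$ and $\mathcal X_t=\mathcal X$.*

There are three regimes.

- If $\beta\ge2\nu/d-1$, scalar feedback already attains the exponent of full observation.
- If $0<\beta<2\nu/d-1$, sensors start to help at $r\asymp T^{1/(2+\beta)}$. They match full observation at $r\asymp T^{(2\nu-d)/(\beta(2\nu+d))}$.
- If $B=I$ and $\nu>d/2$, every finite $r$ leaves the exponent at $3/4$, whereas full observation lowers it to $(\nu+d)/(2\nu+d)$.

**A non-separable kernel.** Suppose that running a process until time $x\in[0,1]$ reveals its trajectory up to that time. Thus $f(x)=\theta\mathbf 1_{[0,x]}\in L^2[0,1]$, $\|f\|_{\mathcal H}=\|\theta\|_2$ and $M=I$. The kernel $K(x,s)$ is multiplication by $\mathbf 1_{[0,\min(x,s)]}$. The price $\xi$ ranges over the unit ball of $L^p$, with $2\le p\le\infty$.

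**Theorem 5 (Stopped trajectories).** *In this problem, $\mathcal R^*_{T,\infty}=\widetilde\Theta\big(T^{\frac12+\frac1{2p}}\big)$.*

Neither quantity in the bound of [1] detects this rate. A single query with $x>0$ has infinite information gain. Along strictly increasing positive inputs, the posterior covariance at every new query has operator norm one.

## 5 Conclusion and limitations

Up to logarithmic factors, $\Lambda_T$ determines the value of a structured measurement for time-varying linear objectives. It remains finite when information gain does not, and it yields sharp rules for how much of an output to measure.

The general lower bound uses changing costs and feasible sets. Without them, the upper bound remains valid but need not be tight for every kernel. Theorem 4 needs neither. We assume independent noise and announcements that do not react to the learner. Algorithm 1 needs a bound on $\Lambda_T$ and solves fixed-point problems, and we make no claim about its running time. Nonlinear objectives and the exact logarithmic factors are not treated.

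## A Proof for Theorem 1

We repeatedly use the formula
$$
\|\psi\|^2_{W^{-1}}=\sup_{v}\big\{2\langle\psi,v\rangle-\|v\|_W^2\big\}. \tag{3}
$$
It shows that the left side is convex and non-increasing in $W$. Since the sequence $(Z_t,w_t)$ is fixed, all designs and all $V_t$ are deterministic.

**Lemma 1.** *Let $\tau\in\mathcal D$. Let $\mathcal I$ be a set of at most $\tau$ rounds such that $V_t\succeq\sum_{u\in\mathcal I,\,u<t}A_u(p_{u,\tau})$ for each $t\in\mathcal I$. Then $\sum_{t\in\mathcal I}s_{t,\tau}\le Q$.*

*Proof.* Fix $k\in\mathcal D$ with $k\le\tau$, and put $n=\tau/k$. We build a random sequence of blocks. Keep each $t\in\mathcal I$ independently with probability $1/n$. A kept round forms a block from $n$ independent trials. Each trial produces $z$ with probability $p_{t,\tau}(z)w_t(z)$, and produces nothing with the remaining probability.

Evaluate this sequence by the formula in Definition 1, with regularizer $kI$. Cut it into consecutive groups of $k$ blocks, the last possibly shorter. Each group has at most $kn\le T$ comparisons, so it is a $k$-schedule. Forgetting earlier groups only increases the variances. The expected number of blocks is at most $k$, so the expected number of groups is at most $2$. Hence the expected value is at most $2\Lambda$.

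Now condition on round $t$ being kept and on a specified trial producing $z$. The operator $W$ at the end of this block has conditional mean
$$
kI+\sum_{u\in\mathcal I,\,u<t}A_u(p_{u,\tau})+(n-1)A_t(p_{t,\tau})+A_z\preceq2\big(kI+V_t+nA_t(p_{t,\tau})\big).
$$
The expected number of trials of round $t$ that produce $z$ is $p_{t,\tau}(z)w_t(z)$. By Jensen's inequality,
$$
\sum_{t\in\mathcal I}\sum_zp_{t,\tau}(z)w_t(z)\|\psi_z\|^2_{(kI+V_t+nA_t(p_{t,\tau}))^{-1}}\le4\Lambda .
$$
Sum over $k$. Since $p_{t,\tau}$ is supported on maximizers, the left side becomes $\sum_{t\in\mathcal I}s_{t,\tau}$. ∎

**Lemma 2.** *The number $\tau_t$ exists, and $s_t:=s_{t,\tau_t}$ satisfies $\sum_ts_t\le2JQ$.*

*Proof.* Lemma 1 with $\mathcal I=\{t\}$ gives $s_{t,1}\le Q$, so $\tau_t$ exists.

We claim that fewer than $2\tau$ rounds have $\tau_t=\tau$. This is clear if $2\tau>T$. Otherwise, each such round has $s_{t,2\tau}>Q/(2\tau)$ and adds at least $A_t(p_{t,2\tau})$ to $V$. A set of $2\tau$ such rounds would contradict Lemma 1. Since $s_t\le Q/\tau_t$, each $\tau\in\mathcal D$ contributes at most $2Q$. ∎

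**Lemma 3.** *For $\lambda\ge2$, the vectors $b_{t,\lambda}=\lambda(\lambda I+V_t)^{-1}f$ satisfy $\sum_t\|b_{t,\lambda}\|^2_{V_{t+1}-V_t}\le2\lambda$.*

*Proof.* Put $W=\lambda I+V_t$ and $D=V_{t+1}-V_t\preceq2I\preceq W$. Then $E=W^{-1/2}DW^{-1/2}\preceq I$, and
$$
W^{-1}-(W+D)^{-1}=W^{-1/2}E(I+E)^{-1}W^{-1/2}\succeq\tfrac12W^{-1}DW^{-1}.
$$
Evaluate both quadratic forms at $\lambda f$ and telescope. ∎

Fix $t$ and $z$ with $\psi_z\ne0$, and use the notation of (2). Set
$$
\sigma_k^2=\langle\psi_z,v_k\rangle=k\|v_k\|^2+\|v_k\|_V^2+\tfrac\tau k\|v_k\|_A^2 .
$$
Then $\sum_{k\le\tau}\sigma_k^2=\sigma^2\le s_t/w_t(z)$. We split the error at $\mu_z=\langle Vh,f\rangle$.

**Bias.** For $k<\tau$, the definitions of $v_k$ and $v_{2k}$ give
$$
d_k:=\tfrac\tau kAv_k-\tfrac\tau{2k}Av_{2k}=(2kI+V)v_{2k}-(kI+V)v_k .
$$
Since $2k(kI+V)=k(2kI+V)+kV$,
$$
2k(2kI+V)^{-1}d_k=2kv_{2k}-kv_k-kV(2kI+V)^{-1}v_k .
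$$
Sum over $k<\tau$ and use $\psi_z=(\tau I+V+A)v_\tau$. This yields
$$
\psi_z-Vh=v_1+Av_\tau+\sum_{k<\tau}2k(2kI+V)^{-1}d_k. \tag{4}
$$
Take the inner product with $f$. The first two terms are each at most $\sigma$ in absolute value. The term indexed by $k$ satisfies
$$
|\langle d_k,b_{t,2k}\rangle|\le\sqrt{\tau/k}\,(\sigma_k+\sigma_{2k})\|b_{t,2k}\|_A .
$$
Put $\zeta_t=\sum_{k<\tau}\|b_{t,2k}\|_A^2/k$, which does not depend on $z$. Cauchy–Schwarz gives $|\langle\psi_z,f\rangle-\mu_z|\le2\sigma(1+\sqrt{\tau\zeta_t})$. Since $\tau s_t\le Q$,
$$
w_t(z)\big(\langle\psi_z,f\rangle-\mu_z\big)^2\le8s_t+8Q\zeta_t .
$$
As $A\preceq V_{t+1}-V_t$, Lemma 3 gives $\sum_t\zeta_t\le4J$. Together with Lemma 2,
$$
\sum_t\max_zw_t(z)\big(\langle\psi_z,f\rangle-\mu_z\big)^2\le48JQ. \tag{5}
$$

**Noise.** Write $V^{1/2}(h-v_\tau)=\sum_{k<\tau}g_k(V)(kI+V)^{1/2}v_k$, where
$$
g_k(s)^2=\frac{sk^2}{(2k+s)^2(k+s)}\le\frac s{k+s}-\frac s{2k+s}.
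$$
The right side telescopes, so $\sum_kg_k(V)^2\preceq I$. Therefore $\|h-v_\tau\|_V^2\le\sum_k\|v_k\|^2_{kI+V}\le\sigma^2$, and $\|h\|_V\le2\sigma$.

The $Y_u$ are independent. By the sampling rule and Assumptions 1–2,
$$
\mathbb E\langle h,Y_u\rangle=\langle h,(V_{u+1}-V_u)f\rangle,\qquad
\mathbb E\langle h,Y_u\rangle^2\le4\|h\|^2_{V_{u+1}-V_u}.
$$
Over $u<t$, the means sum to $\mu_z$ and the second moments sum to at most $16\sigma^2$. The inequality $e^{\pm\chi(s)}\le1\pm s+s^2/2$ gives
$$
\mathbb E\,e^{\pm\alpha(\hat d_t(z)-\mu_z)}\le e^{8\alpha^2\sigma^2}=2N .
$$
By a union bound, with probability at least $1-e^{-s}$ every $z$ satisfies $\alpha|\hat d_t(z)-\mu_z|\le2\log2N+s$. Integrating,
$$
\mathbb E\max_zw_t(z)\big(\hat d_t(z)-\mu_z\big)^2\le80s_t\log2N .
$$
Lemma 2 and (5) complete the proof. ∎

## B Proof for the upper bound in Theorem 2

**Independence.** Give each layer its own coins and its own independent copy of the noise sequence. This preserves the law of the interaction, because at most one layer queries in a round and that layer is determined before the noise is seen.

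The rounds that reach layer $\ell$, with their comparisons and weights, then depend only on the randomness of earlier layers. Conditionally on that randomness, Theorem 1 applies. Let $\mathcal E_{t,\ell}$ be the maximal weighted squared error of layer $\ell$ in round $t$, set to zero if the layer is not reached. Then
$$
\mathbb E\sum_t\mathcal E_{t,\ell}\le CT\epsilon^2. \tag{6}
$$

**Contraction.** Fix a round and suppress $t$. Put $\Delta=\max F_t-F_t$ and $\hat\Delta^\ell=\max\hat F^\ell-\hat F^\ell$. Let $e_\ell\ge0$ be the least number such that
$$
|\hat\Delta^\ell(x)-\Delta(x)|\le\tfrac12\Delta(x)+e_\ell\quad\text{for all }x\in\mathcal X_t. \tag{7}
$$
Define $\bar e_\ell=(e_\ell-\rho_\ell)_+$, set to zero if layer $\ell$ is not reached. By (1), $e_0\le\kappa$, so $\bar e_0=0$.

Suppose that layer $\ell$ is reached, and let $\operatorname{err}(x)$ be its error on $z_x$. By the arithmetic-geometric mean inequality and (7),
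$$
|\operatorname{err}(x)|\le\sqrt{\frac{\mathcal E_\ell\,(\rho_\ell+\hat\Delta^{\ell-1}(x))}{\epsilon}}\le\frac3{16}\Delta(x)+b,
\qquad b=\frac{\rho_\ell+e_{\ell-1}}8+\frac{2\mathcal E_\ell}\epsilon .
$$
Up to an additive constant, $\hat F^\ell=-\Delta+\operatorname{err}$. The maximum of the latter function lies in $[-b,b]$. Hence $e_\ell\le2b$. Since $e_{\ell-1}\le2\rho_\ell+\bar e_{\ell-1}$,
$$
\bar e_\ell\le\tfrac14\bar e_{\ell-1}+4\mathcal E_\ell/\epsilon .
$$
Induction and (6) give $\mathbb E\sum_t\bar e_{t,\ell}\le\frac{16}3CT\epsilon$ for every $\ell$.

**Regret.** By (7), both inputs of $z_x$ at layer $\ell$ have gap at most
$$
2\hat\Delta^{\ell-1}(x)+2e_{\ell-1}\le4\big(\rho_\ell+\hat\Delta^{\ell-1}(x)\big)+2\bar e_{\ell-1}.
$$
Once drawn, this comparison is queried with probability $\epsilon/(\rho_\ell+\hat\Delta^{\ell-1}(x))$. Thus layer $\ell$ contributes at most $4\epsilon+2\bar e_{\ell-1}$ to the conditional expected regret of the round.

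A query in Step 3 has gap at most $2e_J\le4\epsilon+2\bar e_J$, because $2^{-J}\kappa\le\kappa/T\le\epsilon$. Summing over layers and rounds gives
$$
\mathbb E\mathcal R_T=O(JT\epsilon)=O\big(J^2\sqrt{T\Lambda\log2N}\big).\qquad∎
$$

## C Proof for the lower bound in Theorem 2

We hide one perturbation in each block of a schedule. Perturbations from other blocks may change which input is best, so a direct testing argument does not suffice. We remove their effect by running the policy several times with different costs.

Fix a policy, viewed as a sequence of Markov kernels, and let $R$ be its worst-case expected regret. Set
$$
\lambda=\log(5T),\qquad\epsilon^2=\frac{\Lambda}{2T\lambda},\qquad\alpha=\frac{c_0}\lambda,
$$
where $c_0\le1/2$ is a universal constant chosen below. Write $\operatorname{osc}U=\max U-\min U$.

**Step 1: A regular schedule.** Take a $k$-schedule of value at least $\Lambda/2$, and sort its variances in decreasing order. Since $\sum_{n\le T}1/n\le\lambda$, for some $n$ the $n$-th variance is at least $\Lambda/(2n\lambda)$.

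Keep the $n$ largest, and repeat each $\lfloor T/n\rfloor$ times within its block. The new operators $W_i$ are at most $T/n$ times the old ones. After deleting empty blocks, we have a $k$-schedule with $T'\in[T/2,T]$ comparisons, each satisfying
$$
\sigma_z:=\|\psi_z\|_{W_i^{-1}}\ge\epsilon .
$$
We treat different occurrences of a comparison as distinct. Let $n_i=|Z_i|$, and let $a^i$ be the task of block $i$. For $z\in Z_i$, put $u_z=W_i^{-1}\psi_z/\sigma_z$. Then
$$
\|u_z\|^2_{W_i}=1,\qquad\|u_z\|^2\le1/k,\qquad\langle\psi_z,u_z\rangle=\sigma_z .
$$

**Step 2: Feasible sets and prior.** Define
$$
I_j(x)=\sum_{i\ge j}\sum_{z\in Z_i}\|O_{a^j}(x)u_z\|^2 .
$$
Let $\bar I_j$ be the average of $\frac12(I_j(x)+I_j(x'))$ over the comparisons $(a^j,x,x')$ in $Z_j$. Exchanging the sums gives
$$
\sum_jn_j\bar I_j=\sum_i\sum_{z\in Z_i}\|u_z\|^2_{W_i-kI}\le T'. \tag{8}
$$
Call a comparison in $Z_j$ *good* if $\frac12(I_j(x)+I_j(x'))\le2\bar I_j$. At least half are good, and each input of a good comparison has $I_j\le4\bar I_j$.

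Block $j$ occupies $n_j$ consecutive rounds. Their task is $a^j$, and their feasible set consists of the inputs of the good comparisons in $Z_j$. This set has at most $2T$ elements. Rounds after $T'$ offer a single input.

Independently for each block, draw a uniform good comparison $z_i$ and a uniform $\omega_i\in\{-1,0,1\}$. Set
$$
f=\alpha\sum_i\omega_iu_{z_i}.
$$
Then $\mathbb E\|f\|^2\le\alpha^2$, so $\mathbb P(\|f\|>1)\le\alpha^2$. The noise is standard Gaussian on the finite-dimensional span of the vectors $O_{a^j}(x)u_z$ with $x$ feasible in block $j$.

**Step 3: From a policy to an estimator.** For each $t\le T'$, we maintain a function $\hat H_t$ on $\mathcal X_t$, initially zero. Its residual is
$$
U_t(x)=\langle\phi_{a_t}(x),f\rangle-\hat H_t(x).
$$
An *update at temperature $\eta$* consists of two fresh runs of the policy, indexed by $\pm$. Run $\pm$ uses the operator $\pm f$ and the costs $c_t=\pm\hat H_t-\eta g_t$. Here the $g_t(x)$ are independent centered standard Gumbel variables, drawn anew in each run. The objective is therefore $\pm U_t+\eta g_t$.

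Let $q_t^\pm$ be the law of $x_t$ given $\hat H_t$ and the run's history before round $t$, averaged over $g_t$. It can be computed without knowing $f$. After both runs, if $\operatorname{TV}(q_t^+,q_t^-)>1/2$, add $\eta$ to $\hat H_t$ on the set $E=\{q_t^+>q_t^-\}$. Otherwise leave $\hat H_t$ unchanged.

Let $P$ be the least integer with $2^{-P}\kappa\le\alpha\epsilon/3$. For $j=0,\dots,P-1$, epoch $j$ performs $\lceil27\lambda\rceil$ updates at temperature $2^{-j}\kappa/(4\lambda)$. Since $\kappa/\epsilon=2\sqrt{T\lambda}$, the total number $L$ of runs is at most $C\lambda^2\log(1/c_0)$. Choose $c_0$ so that
$$
\alpha^2L\le1/96 .
$$
Summing a geometric series also gives $\sum_{\rm runs}1/\eta\le C\lambda^2/(\alpha\epsilon)$.

Call the announcements, queries and observations of all runs the *data*. By induction over updates, $\hat H_t$ is always a function of the data from rounds before $t$. In particular, $f$ affects the law of the data only through the means of the observations.

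**Step 4: Small regret implies accuracy.** For a run, let $r_t\ge0$ be its conditional expected regret in round $t$. The conditioning is on $f$, the earlier runs and its own history before $t$.

Given $f$, the earlier runs and its own Gumbel variables, a run faces a fixed sequence of announcements. Hence every run satisfies
$$
\mathbb E\Big[\mathbf 1\{\|f\|\le1\}\sum_tr_t\Big]\le R. \tag{9}
$$

**Lemma 4.** *Fix $t\le T'$. Suppose that $\|f\|\le1$ and that every run has $r_t\le\eta/200$, where $\eta$ is its temperature. Then the final residual satisfies $\operatorname{osc}U_t\le\alpha\epsilon/3$.*

*Proof.* Suppress $t$, and let $\pi^\pm\propto e^{\pm U/\eta}$. Centered Gumbel variables satisfy $\mathbb E\max_x(v(x)+g(x))=\log\sum_xe^{v(x)}$. Taking $v=\log q^\pm$ on the support of $q^\pm$ shows that $\mathbb E[g(x_t)+\log q^\pm(x_t)]\le0$. Therefore
$$
r_t\ge\eta\log\sum_xe^{\pm U(x)/\eta}\mp\sum_xq^\pm(x)U(x)+\eta\sum_xq^\pm(x)\log q^\pm(x)=\eta\operatorname{KL}(q^\pm\|\pi^\pm).
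$$
Pinsker's inequality gives $\operatorname{TV}(q^\pm,\pi^\pm)\le1/20$.

Consider the potential
$$
\Psi=\eta\log\sum_xe^{U(x)/\eta}+\eta\log\sum_xe^{-U(x)/\eta}.
$$
It satisfies $\operatorname{osc}U\le\Psi\le\operatorname{osc}U+2\eta\lambda$.

If the update changes $\hat H$, then $\pi^+(E)-\pi^-(E)\ge0.4$. By Hoeffding's lemma, the change in $\Psi$ is
$$
\eta\log\mathbb E_{\pi^+}e^{-\mathbf 1_E}+\eta\log\mathbb E_{\pi^-}e^{\mathbf 1_E}\le\eta\big(-0.4+\tfrac14\big)=-0.15\eta .
$$
Otherwise $\operatorname{TV}(\pi^+,\pi^-)\le0.6$, so
$$
0.4\le\sum_x\sqrt{\pi^+(x)\pi^-(x)}=|\mathcal X_t|\,e^{-\Psi/(2\eta)}.
$$
Since $|\mathcal X_t|\le2T$, this implies $\Psi\le2\eta\lambda$.

Suppose that epoch $j$ starts with $\operatorname{osc}U\le2^{-j}\kappa=4\eta\lambda$, which holds for $j=0$ by (1). Then $\Psi\le6\eta\lambda$ initially. Within the epoch, $\Psi$ never increases, and it falls by at least $0.15\eta$ whenever it exceeds $2\eta\lambda$. After $\lceil27\lambda\rceil$ updates, $\operatorname{osc}U\le2\eta\lambda=2^{-j-1}\kappa$. Induction completes the proof. ∎

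Let $t$ lie in block $i$, and write $z_i=(a^i,x,x')$. Using the final estimate, let $\hat\omega_t$ be the integer nearest to
$$
\frac{\hat H_t(x)-\hat H_t(x')-\alpha\sum_{j\ne i}\omega_j\langle\psi_{z_i},u_{z_j}\rangle}{\alpha\sigma_{z_i}} .
$$
Under the conditions of Lemma 4, this ratio is within $1/3$ of $\omega_i$. Write $i(t)$ for the block containing $t$. Markov's inequality and (9) give
$$
\sum_{t\le T'}\mathbb P(\hat\omega_t\ne\omega_{i(t)})\le\alpha^2T'+200R\sum_{\rm runs}\frac1\eta\le\frac{T'}{96}+\frac{C'R\lambda^2}{\alpha\epsilon}. \tag{10}
$$

**Step 5: The coefficients cannot be recovered.** Consider the joint law of all $z_j$, all $\omega_j$ with $j\ne i$, and the data up to the last round $t_i$ of block $i$. Let $D_i$ be the KL divergence of this law under $\omega_i=0$ from this law under $\omega_i=1$. The chain rule gives
$$
D_i=\frac{\alpha^2}2\,\mathbb E\Big[\sum_{\rm runs}\sum_{t\le t_i}\|O_{a_t}(x_t)u_{z_i}\|^2\;\Big|\;\omega_i=0\Big].
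$$
When $\omega_i=0$, the comparison $z_i$ is independent of the data and uniform on at least $n_i/2$ elements. Also $\mathbb P(\omega_i=0)=1/3$. Hence
$$
n_iD_i\le3\alpha^2\,\mathbb E\sum_{\rm runs}\sum_{t\le t_i}\sum_{z\in Z_i}\|O_{a_t}(x_t)u_z\|^2 .
$$
Sum over $i$. By the choice of feasible sets and (8),
$$
\sum_in_iD_i\le3\alpha^2\,\mathbb E\sum_{\rm runs}\sum_{t\le T'}I_{i(t)}(x_t)\le12\alpha^2LT'\le T'/8 .
$$
For $t$ in block $i$, the estimate $\hat\omega_t$ is a function of the variables in this joint law. By Pinsker's inequality, its error probability is at least $\frac13(1-\sqrt{D_i/2})$. Jensen's inequality now yields
$$
\sum_{t\le T'}\mathbb P(\hat\omega_t\ne\omega_{i(t)})\ge T'/4. \tag{11}
$$
Comparing (10) and (11) gives $R\ge c\,T\alpha\epsilon/\lambda^2\ge c'\sqrt{T\Lambda}/\lambda^{7/2}$. ∎

## D Proofs for Theorems 3–5

Divide finitely many vectors $v$ into consecutive blocks. Let $\Sigma_0=I$, and let $\Sigma_i=I+\sum vv^*$, with the sum over blocks $1,\dots,i$. The inequality $1-1/s\le\log s$, applied to the eigenvalues of $\Sigma_{i-1}^{-1/2}\Sigma_i\Sigma_{i-1}^{-1/2}$, gives
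$$
\sum_i\sum_{v\in\text{block }i}\|v\|^2_{\Sigma_i^{-1}}=\sum_i\operatorname{tr}\big(\Sigma_i^{-1}(\Sigma_i-\Sigma_{i-1})\big)\le\log\det\Big(I+\sum vv^*\Big). \tag{12}
$$
Let $\varphi(x)=G(x,\cdot)$, and let $\|\cdot\|_G$ be the norm of the RKHS of $G$.

### D.1 Proof for Theorem 3

Fix a schedule and a comparison in block $i$ with objective $m$. For $f\in\mathcal H$, put $g(x)=\langle m,Mf(x)\rangle$. The features $\Phi(x)M^*m$ have kernel $\langle m,MBM^*m\rangle G$, so $\|g\|_G\le\|f\|_{\mathcal H}$. Also $g(x)^2\le\|Mf(x)\|^2$ at every input.

Build $\Sigma_i$ from the vectors $\varphi(x)$ at both inputs of all comparisons in blocks $1,\dots,i$. Then $\|f\|^2_{W_i}\ge\frac12\|g\|^2_{\Sigma_i}$. By (3),
$$
\|\psi_z\|^2_{W_i^{-1}}\le2\|\varphi(x)-\varphi(x')\|^2_{\Sigma_i^{-1}}\le4\|\varphi(x)\|^2_{\Sigma_i^{-1}}+4\|\varphi(x')\|^2_{\Sigma_i^{-1}} .
$$
Summing and applying (12) proves the claim. ∎

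### D.2 Proof for Theorem 4

Put
$$
\rho=\frac d{2\nu+d},\qquad k_r=\min\big\{T^{1/(2+\beta)},\;T^{1/2}(r+1)^{-\beta/2}\big\}.
$$
The claimed rate is $\sqrt{T(T^\rho+k_r)}$. We use two known results for the Matérn kernel on $[0,1]^d$.

- For all $n\ge1$, $\lambda>0$ and $X_n\in\mathcal X^n$, we have $\log\det(I+\lambda^{-1}G_{X_nX_n})\le C(n/\lambda)^\rho$ [9, Corollary 7].
- The minimax regret over the scalar unit ball with standard Gaussian noise is $\Omega(T^{(1+\rho)/2})$ [7].

Repeating points and passing to a limit extends the first result to nonnegative weights $\mu_t$ of total mass $u$. Together with $\log\det(I+A)\le\operatorname{tr}A$, this gives
$$
\log\det\Big(I+\sum_t\mu_t\varphi(x_t)\varphi(x_t)^*\Big)\le C\vartheta(u),\qquad\vartheta(u)=\min\{u,u^\rho\}. \tag{13}
$$

**Upper bound.** Let $S$ return the first $r$ coordinates, and fix a $k$-schedule. Split each objective as $\xi=\xi^\parallel+\xi^\perp$, with $\xi^\parallel=S^*S\xi$. The value is at most twice the sum of the contributions of the two parts, with the $W_i$ unchanged.

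Every task has $M^*M\succeq\frac12S^*S$. By Theorem 3 with measurement $S$, the parallel parts contribute at most $8\gamma_{2T}=O(T^\rho)$.

Enumerate the at most $2T$ inputs of the schedule, and put $v_t=\Phi(x_t)\xi_t^\perp$. Since $\langle\xi^\perp,y\rangle^2\le4\|My\|^2$,
$$
W_i\succeq\frac k8\Big(I+\frac1k\sum_{t\text{ in blocks}\le i}v_tv_t^*\Big).
$$
By (12), the perpendicular parts contribute at most $16\log\det(I+k^{-1}\sum_tv_tv_t^*)$.

The $\xi_t^\perp$ span a space of dimension at most $\min(k,T)$, orthogonal to the first $r$ coordinates. Choose an orthonormal basis of this space that diagonalizes the quadratic form of $B$. Its decreasing diagonal values satisfy $b_j\le(r+j)^{-\beta}$ by the Courant–Fischer theorem. In these coordinates,
$$
\langle v_t,v_s\rangle=\sum_jb_j\,\xi_{t,j}\,\xi_{s,j}\,G(x_t,x_s).
$$
Put $T_j=\sum_t\xi_{t,j}^2$, so that $\sum_jT_j\le2T$. The map $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices. Hence (13) bounds the log-determinant by $C\sum_j\vartheta(b_jT_j/k)$.

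Group the indices into $O(\log T)$ ranges $n\le j<2n$, where $n\le k$. Since $\vartheta$ is concave and increasing, one range contributes at most
$$
n\,\vartheta\big(2T(r+n)^{-\beta}n^{-2}\big).
$$
For $a>0$, $s\ge1$ and $n\ge1$, we have $n\vartheta(a/n^s)\le\max\{a^\rho,a^{1/s}\}$. Indeed, the left side is monotone for $n\le a^{1/s}$ and non-increasing afterwards. Apply this with $(a,s)=(2T,2+\beta)$ and with $(a,s)=(2T(r+1)^{-\beta},2)$. Each range then contributes $O(T^\rho+k_r)$.

Thus $\Lambda_T=O((T^\rho+k_r)\log T)$. Matérn features are Hölder continuous, so Theorem 2 and Remark 1 give the upper bound.

**Lower bound.** Fix any $S$, and take $c_t=0$, $\mathcal X_t=\mathcal X$ and standard Gaussian noise.

First let $f=g\,e_1$ and $\xi_t=e_1$, where $e_1$ is the first coordinate vector. Since $\|Me_1\|\le1$, the observation can be simulated from $g(x_t)+\mathcal N(0,1)$. The scalar lower bound gives regret $\Omega(T^{(1+\rho)/2})$. This suffices if $k_r<1$.

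Otherwise let $k=\lfloor k_r\rfloor$. Choose orthonormal vectors $\xi^1,\dots,\xi^k\in\ker S$ supported on the first $r+k$ coordinates. Let $g=G(x_0,\cdot)$ for a fixed $x_0$. This function is non-constant, with $\|g\|_G=1$ and $|g|\le1$. For independent uniform signs $\omega_i$, set
$$
f(x)=\eta\,g(x)\sum_i\omega_i\xi^i,\qquad\eta^2=\frac{2^{-\beta}k}{4T}.
$$
Since $k^2(r+k)^\beta\le2^\beta T$, we have $\|f\|^2_{\mathcal H}\le\eta^2k(r+k)^\beta\le1$.

Announce $\xi^i$ for $\lfloor T/k\rfloor$ consecutive rounds, for each $i$ in turn. The sensors see no signal. Up to the end of block $i$, flipping $\omega_i$ therefore changes the law by KL divergence at most $\eta^2T/k\le1/4$. The total variation distance is at most $1/2$.

At every input, the regrets under the two signs sum to $\eta\operatorname{osc}g$. So each of these rounds has average regret at least $\frac14\eta\operatorname{osc}g$. The total is $\Omega(T\eta)=\Omega(\sqrt{Tk_r})$. ∎

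### D.3 Proof for Theorem 5

Identify $\mathcal H$ with $L^2[0,1]$. For $x>x'$, we have $\psi_z=\xi\mathbf 1_{(x',x]}$. The operator $A_z$ is multiplication by a function that is at least $\frac12\mathbf 1_{(x',x]}$. Each $W_i$ is also a multiplication operator, and we identify it with its multiplier.

Put $W_0=k$ and $h_i=(W_i-W_{i-1})/W_i$. By Hölder's inequality, block $i$ contributes at most
$$
2\int\xi_i^2h_i\le2\|h_i\|_1^{1-2/p}\|h_i\|_\infty^{2/p}.
$$
Pointwise, $\sum_ih_i\le\log(1+T)$. Also $\|h_i\|_\infty\le\min\{1,|Z_i|/k\}$, so
$$
\sum_i\|h_i\|_\infty\le\min\{k,T/k\}\le\sqrt T .
$$
A second application of Hölder's inequality gives $\Lambda_T\le2T^{1/p}\log(1+T)$.

Conversely, take $k=\lfloor\sqrt T\rfloor$. Let block $i$ contain $k$ copies of the comparison of $i/k$ with $(i-1)/k$. Its price is $k^{1/p}$ on the interval between these points and zero elsewhere. On this interval, $W_i=3k/2$. The value of the schedule is therefore $\frac23k^{2/p}=\Omega(T^{1/p})$.

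Finally, for each price, $[0,1]$ splits into $T^2$ intervals on which $\int\xi^2\le T^{-2}$. Remark 1 applies with $N=T^2$, and Theorem 2 completes the proof. ∎
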